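# Burstiness-Constrained Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A burstiness constraint bounds the cost accumulated over every time interval by a rate times the interval's length, plus a fixed allowance. We study finite zero-sum stochastic games with long-run average reward in which both players obey such constraints. We assume throughout that some state is recurrent under all strategies, and that each player always has an action whose costs are strictly below the rates.

The allowances can affect the value however large they are. As they grow in fixed proportions, the value converges for all but countably many ratios between the two players' allowances. As this ratio goes from zero to infinity, the limit rises from the max-min to the min-max of the Lagrangian value function.

Our main result determines the limit when each player has one constraint. The ratio needed to secure a given reward is a limit of aspect ratios of quasiconformal images of a square, computed by an explicit contraction. If the Lagrangian value is also piecewise affine, as in games of perfect information, this ratio is obtained from a finite stochastic game played on the Lagrange multipliers. The limit then exists for all but finitely many ratios and is piecewise algebraic.

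## 1 Introduction

Traffic contracts limit both the long-term rate of a flow and its short-term excess over that rate. In the model of Cruz [Cru91], a sequence $(d_t)$ is $(\sigma,\rho)$-constrained if

$$\sum_{t=t_1}^{t_2} d_t\le \rho\,(t_2-t_1+1)+\sigma\qquad\text{for all } t_1\le t_2 .$$

We call $\sigma$ the *allowance*. Golan [Gol16] and Golan and Shimkin [GS24] showed how to control a Markov decision process under this constraint. The thesis [Gol16] closes by proposing the study of control against an opponent who is known to be burstiness-constrained.

This work treats that problem, allowing both the controller and the opponent to be constrained. A typical case is a gateway which receives regulated traffic and must itself emit regulated traffic. The gateway's designer needs to know how large an allowance is required, relative to that of the source, to guarantee a given performance.

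For fixed allowances, state augmentation gives a dynamic programming equation. Its state space grows with the allowances, and it does not reveal how the value depends on them. One might hope to replace large allowances by constraints on the average costs, and then use Lagrange multipliers. This fails in a game, because the player with the larger allowance can sustain a burst which the other cannot match.

Let $g(\sigma,\tau)$ be the value when the maximizer has allowance $\sigma$ and the minimizer has allowance $\tau$. Let $H(p,q)$ be the value of the unconstrained game in which they instead pay prices $p$ and $q$ for their costs. Under the recurrence and slackness assumptions of Section 3.2, we prove the following.

1. **Any number of constraints (Theorem 4.4).** For large allowances, the value approaches $\inf_p\sup_q H$ if $\sigma\gg\tau$, and $\sup_q\inf_p H$ if $\tau\gg\sigma$. In between, it converges for all but countably many ratios.

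2. **One constraint per player (Theorem 5.4).** For every reward level $\lambda$, we determine the critical share $\sigma/(\sigma+\tau)$. Above it the maximizer asymptotically secures $\lambda$, and below it the minimizer does. This is the main result, and it needs no convexity of $H$.

3. **One constraint per player and piecewise affine $H$ (Theorem 6.3).** The critical share is a limit of values of a finite game in which the players steer a martingale of prices. It is a piecewise rational function of $\lambda$.

The main idea is to work with prices as the independent variables. In terms of the players' deficits, the limit problem is a nonconvex Hamilton–Jacobi equation on a rectangle. We solve it by constructing a saddle-shaped function of the prices which is locally convex where $H<\lambda$ and locally concave where $H>\lambda$. The range of its gradient gives the rectangle.

Section 2 surveys related work, and Section 3 formulates the problem. Section 4 augments the state and passes to large allowances. Sections 5 and 6 treat one constraint per player. An example is solved in Section 7, and Section 8 concludes.

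## 2 Scientific Background and Literature Survey

Section 2.1 reviews earlier models, and Section 2.2 lists the tools that we use.

### 2.1 Constrained Processes and Games

Constrained Markov decision processes are treated in [Alt99]. The deficit variable of Section 4.1 is taken from [Gol16, GS24]. A burstiness constraint is equivalent to an energy constraint with finite capacity [BFL+08]. Brázdil, Kučera and Novotný [BKN16] optimize expected mean payoff under one energy constraint, and Dong and Li [DL26] study rate–burst safety games. Only one player is constrained in these works.

Shimkin [Shi94] proved, under a recurrence assumption, that a stochastic game has a value when one player has average-cost constraints. The one-sided case of Theorem 4.4 is a burstiness counterpart of this result. Altman and Solan [AS09] discuss the failure of the minimax equality under coupled constraints.

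Kupferman and Shamash Halevy [KS22] bound the energy of both players and study the decidability of the winning condition. In the poorman bidding games of Avni, Henzinger and Ibsen-Jensen [AHI18], the mean-payoff value depends on the ratio of the budgets and equals the value of a random-turn game. That result is the closest in spirit to ours. Its budgets are spent on bids for the right to move, whereas our costs are general functions of the state and both actions. We know of no earlier determination of the large-allowance value with both players constrained.

### 2.2 Analytic Tools

Section 4 uses standard viscosity-solution techniques: half-relaxed limits [BS91], perturbed test functions [Eva89] and doubling of variables [CIL92]. The arguments are given in full.

Section 5 uses the classical $L^2$ contraction method for Beltrami equations [AIM09], Alexandrov's contact-set argument [GT01], and the following facts. Here $|Z|$ denotes area.

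- **(F1)** Let $f\in W^{1,2}_{\rm loc}(\mathbb C)$ satisfy $|\bar\partial f|\le k|\partial f|$ a.e., with a constant $k<1$. Then $f=F\circ\chi$, where $F$ is entire and $\chi$ is a quasiconformal homeomorphism of the plane [AIM09, Ch. 5].
- **(F2)** A quasiconformal homeomorphism $f$ of the plane and its inverse belong to $W^{1,t}_{\rm loc}$ for some $t>2$. Both preserve null sets and are a.e. differentiable with positive Jacobian, and $|f(Z)|=\int_Z\det Df$ [AIM09, Chs. 3 and 5].
- **(F3)** A continuous map $G\in W^{1,t}_{\rm loc}(\mathbb R^2,\mathbb R^2)$ with $t>2$ satisfies $|G(Z)|\le\int_Z|\det DG|$ for compact $Z$ [MM73].

Martingales whose direction is chosen by a player are known to describe convex envelopes and eigenvalues of the Hessian [OS11, BR19]. The game of Section 6 uses this idea on a finite graph, in the manner of the random walks on T-graphs of [KS04].

## 3 Problem Formulation

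This section presents the game, our assumptions and the Lagrangian value function. Inequalities between vectors and the positive part $x^+$ are taken componentwise, and $|x|$ is the Euclidean norm.

### 3.1 Model and Notations

Two players, Max and Min, observe a state $s$ in a finite set $S$, together with the past play. They simultaneously choose actions $i\in I_1(s)$ and $j\in I_2(s)$ from finite sets. Max receives $r(s,i,j)$ from Min, and the next state has distribution $P(\cdot|s,i,j)$. Strategies may be randomized and history-dependent.

Max incurs a cost $c(s,i,j)\in\mathbb R^{K_1}$, and Min incurs a cost $d(s,i,j)\in\mathbb R^{K_2}$. The rates are already subtracted from these costs. Given allowances $\sigma\in\mathbb R_+^{K_1}$ and $\tau\in\mathbb R_+^{K_2}$, the constraints are

$$\sum_{t=t_1}^{t_2}c_t\le\sigma,\qquad \sum_{t=t_1}^{t_2}d_t\le\tau\qquad\text{for all }t_1\le t_2. \tag{3.1}$$

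We allow $K_1=0$ or $K_2=0$. A strategy is *feasible* if its owner's constraint holds with probability 1 against every strategy of the opponent.

Both players are restricted to feasible strategies. A number $g(\sigma,\tau)$ is the *value* if Max can keep the lower limit of $\frac1N\mathbb E\sum_{t<N}r_t$ at least $g(\sigma,\tau)$, and Min can keep its upper limit at most $g(\sigma,\tau)$. The value is nondecreasing in $\sigma$ and nonincreasing in $\tau$.

### 3.2 Assumptions

The following assumptions are in force throughout.

**Assumption 1 (Recurrence).** There is a state $s^\circ$ whose expected hitting time is bounded over all initial states and all pairs of strategies.

**Assumption 2 (Slackness).** There is $\delta>0$ such that in every state, Max has an action with $c\le-\delta$ for all $j$, and Min has an action with $d\le-\delta$ for all $i$.

We call these actions *safe*. Assumption 2 is the strict form of the sufficient condition for feasibility in [Gol16, Claim 3.2]. Set

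$$M=(1+\max r-\min r)/\delta .$$

### 3.3 The Lagrangian Value

For prices $p\in\mathbb R_+^{K_1}$ and $q\in\mathbb R_+^{K_2}$, let $H(p,q)$ be the value of the unconstrained game with reward $r-p\cdot c+q\cdot d$. This function is Lipschitz. In general it is neither convex nor concave in either variable. Define

$$H^-=\sup_q\inf_pH(p,q),\qquad H^+=\inf_p\sup_qH(p,q).$$

The safe actions show that $\min r\le H^-\le H^+\le\max r$.

## 4 Reformulation as a State-Constrained Game

Section 4.1 solves the game for fixed allowances. Section 4.2 develops a way to compare games with large allowances, and Section 4.3 applies it.

### 4.1 State Augmentation

Following [Gol16], define the *deficits* $z_t=(x_t,y_t)$ by

$$z_0=0,\qquad x_{t+1}=(x_t+c_t)^+,\qquad y_{t+1}=(y_t+d_t)^+ .$$

Each component of $x_t+c_t$ is the largest sum of that cost over an interval ending at time $t$. Thus (3.1) says that $z_t$ stays in the box $Q(\sigma,\tau)=[0,\sigma]\times[0,\tau]$. Max's feasible strategies are those which almost surely choose from

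$$I_1(s,x)=\{i:\ x+c(s,i,j)\le\sigma\ \text{ for all } j\in I_2(s)\}.$$

This set contains the safe action. The set $I_2(s,y)$ is defined in the same way.

**Lemma 4.1.** *The value $g=g(\sigma,\tau)$ exists and is independent of the initial state. There is a function $v$ on $S\times Q(\sigma,\tau)$ such that*

$$g+v(s,z)=\operatorname*{val}_{I_1(s,x)\times I_2(s,y)}\Big[r+\sum_{s'}P(s'|s,i,j)\,v\big(s',(z+(c,d))^+\big)\Big] \tag{4.1}$$

*and $-M|\sigma|-C\le v\le M|\tau|+C$. Here $\operatorname{val}$ is the value of a matrix game, and $C$ does not depend on $\sigma,\tau$.*

*Proof.* Let $v_\gamma$ be the bounded fixed point of the $\gamma$-discounted version of the right side of (4.1). A larger deficit shrinks its owner's action set and does not decrease the next deficit. Hence $v_\gamma$ is nonincreasing in $x$ and nondecreasing in $y$.

Let Max play safely until the first time $T\ge|\sigma|/\delta$ at which the state is $s^\circ$. Then $x_T=0$, so $v_\gamma(s_T,z_T)\ge v_\gamma(s^\circ,0)$. Since $(1-\gamma)v_\gamma\le\max r$, we obtain

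$$v_\gamma(s,z)-v_\gamma(s^\circ,0)\ge-(\max r-\min r)\sup\mathbb E T\ge-M|\sigma|-C,$$

where the supremum is over Min's strategies. The upper bound is symmetric.

By Tychonoff's theorem, $(1-\gamma)v_\gamma(s^\circ,0)$ and $v_\gamma-v_\gamma(s^\circ,0)$ converge pointwise to some $g$ and $v$ along a subnet $\gamma\to1$. Each instance of the fixed-point equation involves finitely many values of $v_\gamma$, so (4.1) follows. Optimal mixed actions in (4.1) define feasible strategies on the countably many reachable states. Summing (4.1) over time shows that each of them guarantees $g$. ■

The case $K_1=K_2=0$ shows that $H(p,q)$ exists, and that some $w:S\to\mathbb R$ satisfies

$$H(p,q)+w(s)=\operatorname*{val}_{I_1(s)\times I_2(s)}\Big[r-p\cdot c+q\cdot d+\sum_{s'}P(s'|s,i,j)w(s')\Big]. \tag{4.2}$$

### 4.2 Upper and Lower Prices

Let $U$ be a function on a box $Q(a,b)$, which may be degenerate. A pair $(p,q)\ge0$ is an *upper price* of $U$ if, for some $z_0=(x_0,y_0)$ in the box and some constant $C$,

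$$U(z)\le U(z_0)-p\cdot(x-x_0)+q\cdot(y-y_0)+C|z-z_0|^2\quad\text{on }Q(a,b), \tag{4.3}$$

where $y_0<b$, and $q_k=0$ whenever $y_{0,k}=0$.

A *lower price* is defined by the reverse inequality, with the side conditions $x_0<a$, and $p_k=0$ whenever $x_{0,k}=0$. Exchanging the players exchanges the two notions.

**Lemma 4.2.** *Suppose that $L_n\to\infty$, $(\sigma_n,\tau_n)/L_n\to(a,b)$ and $g(\sigma_n,\tau_n)\to\mu$. Then there are an upper semicontinuous function $U$ and a lower semicontinuous function $W$ on $Q(a,b)$, with oscillations at most $M(|a|+|b|)$, such that:*

*a. $H\ge\mu$ at every upper price of $U$.*

*b. $H\le\mu$ at every lower price of $W$.*

*Proof.* Take $v_n$ from Lemma 4.1. Let $U(z)$ and $W(z)$ be the largest and smallest limit points of $v_n(s_n,z_n)/L_n$ over sequences with $z_n/L_n\to z$. These functions have the stated semicontinuity and oscillation. By symmetry it suffices to prove item (a).

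Let $\psi$ be the right side of (4.3). After increasing $C$, the point $z_0$ is the unique maximizer of $U-\psi$. Take $w$ from (4.2), and choose $(s_n,z_n)$ which maximizes

$$v_n(s,z)-L_n\psi(z/L_n)-w(s)$$

to within $1/n$. Along a subsequence that realizes $U(z_0)$, we have $z_n/L_n\to z_0$. Since $y_0<b$, all of Min's actions are feasible at $z_n$ for large $n$.

Every successor $(s',z')$ of $(s_n,z_n)$ satisfies

$$\begin{aligned}v_n(s',z')-v_n(s_n,z_n)&\le w(s')-w(s_n)-p\cdot(x'-x_n)+q\cdot(y'-y_n)+o(1)\\&\le w(s')-w(s_n)-p\cdot c+q\cdot d+o(1).\end{aligned}$$

The second line holds because $x'-x_n\ge c$, and because $y'_k-y_{n,k}=d_k$ for large $n$ whenever $q_k>0$.

Substitute this bound in (4.1), and enlarge Max's action set to $I_1(s_n)$. Equation (4.2) gives $g(\sigma_n,\tau_n)\le H(p,q)+o(1)$. ■

**Lemma 4.3.** *Let $U$ be upper semicontinuous on $Q(a,b)$ and $W$ lower semicontinuous on $Q(a',b')$, with oscillations at most $M_U>0$ and $M_W>0$. Suppose that $a+\epsilon<a'$ and $b'+\epsilon<b$, where $\epsilon>0$. Then some $(p,q)$ is both an upper price of $U$ and a lower price of $W$, and satisfies*

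$$|p|\le 2M_W/\epsilon,\qquad |q|\le2M_U/\epsilon .$$

*Proof.* Take a maximizer of

$$U(x,y)-W(x',y')-\frac{M_W}{\epsilon^2}|(x'-x)^+|^2-\frac{M_U}{\epsilon^2}|(y-y')^+|^2 .$$

Replacing $x'$ by $\min\{x,x'\}$ shows that $|(x'-x)^+|\le\epsilon$, and therefore $x'<a'$. Similarly, $|(y-y')^+|\le\epsilon$ and $y<b$. Set

$$p=2M_W(x'-x)^+/\epsilon^2,\qquad q=2M_U(y-y')^+/\epsilon^2 .$$

Then $p_k=0$ if $x'_k=0$, and $q_k=0$ if $y_k=0$. The penalty terms have Lipschitz gradients. Varying $(x,y)$ and $(x',y')$ separately therefore gives the two required inequalities. ■

### 4.3 The Large-Allowance Limit

**Theorem 4.4.** *Under Assumptions 1 and 2, let all components of $\sigma$ and $\tau$ tend to infinity.*

*a. Every limit point of $g(\sigma,\tau)$ lies in $[H^-,H^+]$.*

*b. If $|\tau|/\min_k\sigma_k\to0$, then $g\to H^+$. If $|\sigma|/\min_k\tau_k\to0$, then $g\to H^-$.*

*c. Fix positive vectors $a,b$. Then $\lim_{n\to\infty}g(n\theta a,nb)$ exists for all $\theta>0$ outside a countable set, and is nondecreasing in $\theta$.*

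*Proof.* Suppose first that $L=\min_k\sigma_k\to\infty$ and $|\tau|/L\to0$. We claim that

$$\liminf g(\sigma,\tau)\ge H^+. \tag{4.4}$$

By monotonicity, we may reduce every $\sigma_k$ to $L$. For a limit point $\mu$, Lemma 4.2 gives a function $W$ on $[0,1]^{K_1}\times\{0\}$. If $C$ exceeds its oscillation, a minimizer $x_0$ of $W+C|x|^2$ has $|x_0|<1$. Then $(2Cx_0,q)$ is a lower price for every $q\ge0$. Hence $\mu\ge\sup_qH(2Cx_0,q)\ge H^+$, which proves (4.4).

Next fix $q$, remove Min's constraint, and replace the reward by $r+q\cdot d$. This cannot increase the value, since Min's feasible strategies satisfy $\sum_{t<N}d_t\le\tau$. Apply (4.4) to the new game, which has $K_2=0$. We obtain $\liminf g\ge\inf_pH(p,q)$ whenever $\min_k\sigma_k\to\infty$. Thus $\liminf g\ge H^-$. Together with (4.4) and the symmetric statements, this proves items (a) and (b).

For item (c), let $\theta<\theta'$, and let $\mu,\mu'$ be limit points of the corresponding sequences. Choose $t\in(\theta/\theta',1)$. Apply Lemma 4.2 with $L_n=n$ to the first sequence, and with $L_n=n/t$ to the second. The resulting boxes are $Q(\theta a,b)$ and $Q(t\theta'a,tb)$, so Lemma 4.3 gives a price with $\mu\le H(p,q)\le\mu'$. The intervals $[\liminf g,\limsup g]$ are therefore ordered by $\theta$, and only countably many can have positive length. ■

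If only the opponent is constrained, as proposed in [Gol16], the limit is simply $\sup_qH(q)$. If both players are constrained, the proportions between the allowances are irrelevant exactly when $H^-=H^+$.

## 5 One Constraint per Player

From now on $K_1=K_2=1$. Section 5.1 defines a threshold for Max's share of the total allowance. Sections 5.2 and 5.3 construct functions of the prices and of the deficits which certify it. Section 5.4 proves the main result.

### 5.1 Threshold Computation

Fix a reward level $\lambda$ and a price bound $R>0$. Extend $H$ from the square $[0,R]^2$ to the plane by repeated reflection in its sides, and write

$$A=\{H>\lambda\},\qquad B=\{H<\lambda\}.$$

Let $\langle\cdot\rangle$ denote the mean on the torus $\mathbb R^2/(2R\mathbb Z)^2$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Define an operator $\mathcal T$ on periodic functions of mean zero by

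$$\mathcal T(\Delta\varphi)=\varphi_{pp}-\varphi_{qq}-2\mathrm i\,\varphi_{pq}.$$

Its Fourier multiplier is $(n_1-\mathrm in_2)/(n_1+\mathrm in_2)$, so it is an isometry.

**Algorithm 1: Threshold Computation.** Given $\lambda$, $R$ and $\beta>0$:

1. Set $\kappa=\tanh\big(\beta(\lambda-H)\big)$.
2. Find, by iteration, the real periodic function $u$ of mean zero that satisfies
$$u=\kappa\,|1+\mathcal Tu|-\big\langle\kappa\,|1+\mathcal Tu|\big\rangle. \tag{5.1}$$
3. Return $\alpha_{R,\beta}(\lambda)=\frac12\big(1+\langle\kappa\,|1+\mathcal Tu|\rangle\big)$.

The right side of (5.1) is a contraction in $L^2$ with constant $\max|\kappa|<1$, so $u$ exists and is unique. Write $a_\beta=\alpha_{R,\beta}(\lambda)$ and $b_\beta=1-a_\beta$. Let $\varphi_\beta\in W^{2,2}$ be the periodic solution of $R\Delta\varphi_\beta=u$ with $\varphi_\beta(0)=0$, and define

$$h_\beta(p,q)=\frac{a_\beta p^2-b_\beta q^2}{2R}+\varphi_\beta(p,q),\qquad f_\beta=J\nabla h_\beta,\qquad J=\operatorname{diag}(1,-1).$$

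**Lemma 5.1.**

*a. Almost everywhere, $D^2h_\beta$ has eigenvalues $\nu_+\ge0$ and $-\nu_-\le0$, where*

$$\nu_-=e^{-2\beta(\lambda-H)}\,\nu_+ . \tag{5.2}$$

*b. We have $0<a_\beta<1$, and $f_\beta$ is a quasiconformal homeomorphism of the plane. It maps $[0,R]^2$ onto $Q(a_\beta,b_\beta)$, and each side onto the corresponding side.*

*Proof.* Equation (5.1) says that

$$\Delta h_\beta=\kappa\,\big|(h_\beta)_{pp}-(h_\beta)_{qq}-2\mathrm i\,(h_\beta)_{pq}\big|. \tag{5.3}$$

Thus the sum of the eigenvalues is $\kappa$ times the distance between them. Since $|\kappa|<1$, item (a) follows.

Let $m=a_\beta-b_\beta$. Taking norms in $m+u=\kappa|1+\mathcal Tu|$ gives $m^2+\|u\|^2<1+\|u\|^2$. Hence $0<a_\beta<1$.

In complex notation, (5.3) reads $\bar\partial f_\beta=\kappa|\partial f_\beta|$, so $f_\beta=F\circ\chi$ as in (F1). The map $f_\beta$ differs from $(a_\beta p,b_\beta q)/R$ by a continuous periodic function. It is therefore proper and of degree one. This forces $F$ to be a polynomial of degree one, so $f_\beta$ is a quasiconformal homeomorphism.

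By uniqueness in (5.1), $\varphi_\beta$ is invariant under the reflections. For every integer $k$, the map $f_\beta$ therefore sends the line $p=kR$ into $x=ka_\beta$, and the line $q=kR$ into $y=kb_\beta$. Being a homeomorphism, it maps each square of the first grid onto the corresponding rectangle of the second. ■

The proof also shows that $\nabla h_\beta$ is locally bounded, uniformly in $\beta$. Let $\alpha_R(\lambda)$ be any limit point of $\alpha_{R,\beta}(\lambda)$ as $\beta\to\infty$. Along a subsequence, which we fix from now on, $h_\beta$ converges locally uniformly to

$$h=\frac{ap^2-bq^2}{2R}+\varphi,\qquad a=\alpha_R(\lambda),\quad b=1-a. \tag{5.4}$$

Here $\varphi$ is continuous and invariant under the reflections.

### 5.2 The Limit in the Price Plane

**Lemma 5.2.**

*a. $h$ is locally convex on $B$ and locally concave on $A$.*

*b. $|f_\beta(D)|\to0$ for every compact set $D\subset A\cup B$.*

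*c. For every affine function $\ell$ and every closed disc, $h-\ell$ attains its minimum and its maximum over the disc on the boundary circle.*

*Proof.* By symmetry, we treat only $B$ and minima. The Jacobian of $f_\beta$ is $\nu_+\nu_-$. For compact $D\subset B$, Equation (5.2) and (F2) give

$$\int_D\nu_-^2\le|f_\beta(D)|\,\max_De^{-2\beta(\lambda-H)}\longrightarrow0 .$$

The distributional Hessian of $h$ is therefore nonnegative on $B$, which proves item (a).

Next, $\nu_++\nu_-=\Delta h_\beta+2\nu_-$. Integrating against a cutoff function shows that $D^2h_\beta$ is bounded in $L^1_{\rm loc}(B)$. The gradients are locally bounded, so Rellich's theorem gives $\nabla h_\beta\to\nabla h$ in $L^2_{\rm loc}(B)$.

Take a smooth $\psi\ge0$, compactly supported in $B$, with $\psi\ge1$ on $D$. For any $w\in W^{2,2}_{\rm loc}$, integration by parts gives

$$\int\psi\det D^2w=\int\Big(\psi_{pq}w_pw_q-\tfrac12\psi_{pp}w_q^2-\tfrac12\psi_{qq}w_p^2\Big).$$

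Denote the right side by $\Phi(w)$. It is continuous under $L^2$ convergence of gradients. It is nonnegative for fine mollifications of the locally convex function $h$, so $\Phi(h)\ge0$. Consequently,

$$|f_\beta(D)|\le\int\psi\,\nu_+\nu_-=-\Phi(h_\beta)\longrightarrow-\Phi(h)\le0,$$

which proves item (b).

Suppose that the minimum of $h_\beta-\ell$ over a disc is smaller than its minimum on the boundary. This remains true when the slope of $\ell$ varies over a small closed disc. The resulting minimizers form a compact set $Z$ with $|f_\beta(Z)|>0$. But $D^2h_\beta\ge0$ a.e. on $Z$, so $\nu_-=0$ a.e. on $Z$. This contradicts (F2). Item (c) thus holds for $h_\beta$, and it passes to the limit. ■

### 5.3 The Limit in the Deficit Plane

**Lemma 5.3.** *There is a Lipschitz function $V$ on $Q(a,b)$ such that:*

*a. Every upper price of $V$ with $p\le R$ lies in $[0,R]^2$ and satisfies $H(p,q)\ge\lambda$.*

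*b. Every lower price of $V$ with $q\le R$ lies in $[0,R]^2$ and satisfies $H(p,q)\le\lambda$.*

*Proof.* By (F2), the vector field $-Jf_\beta^{-1}$ has a.e. the derivative

$$-J\,(D^2h_\beta)^{-1}J, \tag{5.5}$$

where the Hessian is evaluated at $f_\beta^{-1}(z)$. This matrix is symmetric, so the field is the gradient of a $C^1$ function $V_\beta$, normalized by $V_\beta(0)=0$. In other words,

$$(-\partial_xV_\beta,\ \partial_yV_\beta)=f_\beta^{-1}.$$

On $Q_\beta=Q(a_\beta,b_\beta)$, this pair lies in $[0,R]^2$. By the Arzelà–Ascoli theorem, there are a further subsequence and a function $V$ such that $V_\beta(z_\beta)\to V(z)$ whenever $z_\beta\in Q_\beta$ and $z_\beta\to z$. The function $V$ is $R$-Lipschitz in each coordinate.

We prove item (a); item (b) is symmetric. Let $(p,q)$ be an upper price at $z_0$, with $p\le R$. If $y_0=0$ then $q=0$, and otherwise the Lipschitz bound gives $q\le R$. Suppose that $H(p,q)<\lambda$, and take a closed disc $D\subset B$ centered at $(p,q)$. Increase $C$ in (4.3) so that it is positive and equality holds only at $z_0$.

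Choose a small closed disc $E$ close to $(p,q)$, all of whose points $(p',q')$ satisfy $0<p'<R$ and $q'<q$. Let $Z_\beta$ be the compact set of maximizers over $Q_\beta$ of the functions

$$V_\beta(z)+p'x-q'y-C|z-z_0|^2,\qquad(p',q')\in E. \tag{5.6}$$

If $E$ is close enough to $(p,q)$, then $Z_\beta$ lies in any prescribed neighborhood of $z_0$ for all large $\beta$. For such $\beta$, it also avoids the four sides of $Q_\beta$:

- The side $y=b_\beta$ is excluded because $y_0<b$.
- The side $y=0$ matters only if $y_0=0$. Then $q=0$, and the $y$-derivative of (5.6) on this side is $-q'>0$.
- The side $x=0$ matters only if $x_0=0$. The $x$-derivative on it is then $p'>0$.
- The side $x=a_\beta$ matters only if $x_0=a$. The $x$-derivative on it is then $p'-R+o(1)<0$.

Hence the map $G(z)=\nabla V_\beta(z)-2C(z-z_0)$ satisfies $G(Z_\beta)=-JE$. Choosing $E$ and the neighborhood suitably, we also have $f_\beta^{-1}(Z_\beta)\subset D$.

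By (5.5), the eigenvalues of $D^2V_\beta$ are $1/\nu_-$ and $-1/\nu_+$. At a.e. point of $Z_\beta$, maximality gives $1/\nu_-\le2C$. Since $D\subset B$, Equation (5.2) gives $1/\nu_+\le1/\nu_-$ there. Both eigenvalues of $DG$ therefore lie in $[-4C,0]$. By (F3) and Lemma 5.2(b),

$$0<|E|\le16C^2|Z_\beta|\le16C^2|f_\beta(D)|\longrightarrow0,$$

a contradiction. ■

### 5.4 Characterizing the Limit Value

**Theorem 5.4.** *Suppose that Assumptions 1 and 2 hold and that $K_1=K_2=1$. Let $\sigma_n+\tau_n\to\infty$ and $\sigma_n/(\sigma_n+\tau_n)\to\alpha$.*

*a. For every $\lambda\in\mathbb R$ and $R>0$,*

$$\begin{aligned}\alpha>\alpha_R(\lambda)+2M/R&\ \Longrightarrow\ \liminf_n g(\sigma_n,\tau_n)\ge\lambda,\\ \alpha<\alpha_R(\lambda)-2M/R&\ \Longrightarrow\ \limsup_n g(\sigma_n,\tau_n)\le\lambda .\end{aligned}$$

*b. The critical share $\alpha^*(\lambda)=\limsup_{R\to\infty}\alpha_R(\lambda)$ is nondecreasing in $\lambda$. If $0<\alpha<1$ and $\alpha^*$ takes the value $\alpha$ at most once, then*

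$$\lim_{n\to\infty}g(\sigma_n,\tau_n)=\sup\{\lambda:\ \alpha^*(\lambda)<\alpha\}. \tag{5.7}$$

*In particular, (5.7) holds for all but countably many $\alpha\in(0,1)$.*

*Proof.* Suppose that $\alpha>\alpha_R(\lambda)+2M/R$, and let $\mu$ be a limit point of $g(\sigma_n,\tau_n)$. Lemma 4.2, with $L_n=\sigma_n+\tau_n$, gives a function $W$ on $Q(\alpha,1-\alpha)$ with oscillation at most $M$.

Apply Lemma 4.3 to $V$ and $W$, with $\epsilon=2M/R$. The common price has $p\le R$. Lemmas 5.3(a) and 4.2(b) now give $\lambda\le H(p,q)\le\mu$. The second implication follows in the same way, by pairing $U$ with $V$. This proves item (a).

Letting $R\to\infty$, we find that $\alpha>\alpha^*(\lambda)$ implies $\liminf g\ge\lambda$, and that $\alpha<\alpha^*(\lambda)$ implies $\limsup g\le\lambda$. If $\lambda<\lambda'$ and $\alpha^*(\lambda)>\alpha^*(\lambda')$, a share between these two numbers gives a contradiction. Thus $\alpha^*$ is nondecreasing, and

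$$\sup\{\lambda:\alpha^*(\lambda)<\alpha\}\le\liminf g\le\limsup g\le\inf\{\lambda:\alpha^*(\lambda)>\alpha\}.$$

The outer terms agree unless $\alpha^*$ equals $\alpha$ on an interval. ■

## 6 Piecewise Affine Lagrangian Values

In this section $K_1=K_2=1$, and $H$ is affine on each cell of a finite polyhedral subdivision of the quadrant. Section 6.1 defines a finite game on the prices, Section 6.2 describes the function $h$, and Section 6.3 connects the two.

The assumption on $H$ covers games of perfect information, where in each state one player sees the other's move before responding. Such a game fits our model if the responder's actions are taken to be response rules. Pure stationary strategies are then optimal in the unconstrained game [LL69], so $H$ is a max-min of finitely many affine functions.

### 6.1 The Price Game

Let $H^-<\lambda<H^+$. There is $R_0$, independent of $\lambda$, such that for $R\ge R_0$,

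$$\text{every horizontal line meets }B,\text{ and every vertical line meets }A. \tag{6.1}$$

Indeed, if $q\ge M$, then $H(0,q)\le\max r-\delta q<H^-$. If $q\le M$, then $H(p,q)\ge\min r+\delta p-M\max|d|$. In that case $\inf_pH(p,q)$, which is at most $H^-$, is attained in a fixed bounded interval. Vertical lines are treated symmetrically.

Call $(R,\lambda)$ *regular* if $R\ge R_0$, $H^-<\lambda<H^+$, and $H\ne\lambda$ at every vertex of the subdivision induced on $[0,R]^2$. For large $R$, the values at these vertices are affine in $R$. Hence, apart from finitely many $\lambda\in(H^-,H^+)$, the pair is regular for all sufficiently large $R$.

For a regular pair, the reflected level set $\Gamma=\{H=\lambda\}$ is a disjoint union of polygonal curves, with $A$ on one side and $B$ on the other. A *bend* is a point at which $\Gamma$ is not straight. It has a *wide* sector, of angle greater than $\pi$, and a *narrow* sector. A *corner* is a point of the square at which $\Gamma$ meets an edge of the subdivision, including the sides. Every bend in the square is a corner.

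Let $\mathcal L$ consist of the lines along the sides of the square, the lines through two corners, and the horizontal and vertical lines through corners. The intersection points of these lines in the square are the *nodes*.

The *price game* moves a token among the nodes. At a node $\xi$, a line of $\mathcal L$ through $\xi$ is selected by the following rules.

- In $A$, Max selects. In $B$, Min selects.
- Where $\Gamma$ is straight, the line along $\Gamma$ is used.
- At a bend, Max selects if the wide sector belongs to $A$, and Min selects otherwise. Near $\xi$, the line must lie in the closed wide sector.
- On the boundary of the square, the line must also be horizontal or vertical.

The token then jumps to one of the two adjacent nodes on that line, with the probabilities that make its mean displacement zero. If the line leaves the square at $\xi$, the outer neighbor is the mirror image of the inner one, and the token is reflected back after the jump.

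Let $X_t$ and $Y_t$ be the conditional variances of the horizontal and vertical displacements in jump $t$. Max wishes to minimize, and Min to maximize, the long-run vertical share

$$\limsup_{N\to\infty}\frac{\mathbb E\sum_{t<N}Y_t}{\mathbb E\sum_{t<N}(X_t+Y_t)} .$$

### 6.2 Structure of the Limit Function

Fix a regular pair, and let $h$ be as in (5.4). Composing $h$ with a reflection in a side of the square changes it only by an affine function.

**Lemma 6.1.**

*a. Both $a$ and $b$ are positive.*

*b. $h$ is affine along each straight piece of $\Gamma$.*

*c. Let $\xi\in A\cup B$ be a point of the square near which $h$ is not affine. Then $h$ is affine on an open segment through $\xi$ which lies on a line of $\mathcal L$. If $\xi$ is on the boundary of the square, this line is horizontal or vertical.*

*Consequently, $h$ is affine on each cell into which $\mathcal L$ divides the square.*

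*Proof.* If $a=0$, then $h$ depends only on $q$, by Lemma 5.1(b). By (6.1) and Lemma 5.2(a), it is a convex function of $q$. This contradicts $h=-q^2/(2R)+O(1)$. The case $b=0$ is symmetric, which proves item (a).

A short straight piece of $\Gamma$ is a limit of parallel segments in $B$, and also of parallel segments in $A$. So $h$ is both convex and concave along it, which proves item (b).

We prove item (c) for $B$, in three steps.

*Step 1: Every $\eta\in B$ lies in an open segment on which $h$ is affine.* Take a closed disc in $B$ centered at $\eta$, and an affine function $\ell$ supporting $h$ at $\eta$. Let $F$ be the convex subset of the disc on which $h=\ell$.

If $\eta$ were an extreme point of $F$, some affine function $\ell'$ would be positive at $\eta$ and negative on the part of $F$ on the boundary circle. For small $\epsilon>0$, the function $h-\ell-\epsilon\ell'$ would be negative at $\eta$ and positive on the circle. This contradicts Lemma 5.2(c).

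*Step 2: Let $I\subset B$ be a maximal open segment through $\xi$ on which $h$ is affine. Then $\bar I$ meets no transversal open segment $I'$, contained in $B$ or in $\Gamma$, on which $h$ is affine.* Suppose that they meet at $\eta$. Take the part of $I$ running from $\eta$ to slightly beyond $\xi$, and a thin convex neighborhood of it. If $\eta\in\Gamma$, cut this neighborhood along $\Gamma$. The function $h$ is convex on the resulting set.

A supporting affine function $\ell$ at $\xi$ agrees with $h$ on $I$, and hence at $\eta$. On $I'$ near $\eta$, the function $h-\ell$ is affine, nonnegative and zero at an interior point, so it vanishes. By convexity, $h=\ell$ on the convex hull of these pieces of $I$ and $I'$. This hull is a neighborhood of $\xi$, contrary to the choice of $\xi$.

*Step 3: $I$ lies on a line of $\mathcal L$.* By Steps 1 and 2 and maximality, $I$ has no endpoint in $B$. By item (b) and Step 2, it has no endpoint at a straight point of $\Gamma$. Its endpoints, if any, are therefore bends.

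If $I$ does not meet the boundary of the square, it joins two corners. If it meets a side, Step 2 shows that it is collinear with its own mirror image, so it is horizontal or vertical. It is not a whole line, by item (a) and (5.4). It therefore ends at a bend, and reflecting this bend into the square gives a corner on the same line. This proves item (c).

Finally, the part of $\Gamma$ in the square lies on lines of $\mathcal L$. Hence $h$ is locally affine off these lines. ■

Call a move *tight* if the expected change of $h$ in the jump, before reflection, is zero.

**Lemma 6.2.** *The expected change of $h$ is nonnegative in every move selected by Min, and nonpositive in every move selected by Max. Every node has a permitted tight move.*

*Proof.* By Lemma 6.1, near a node $\xi$ we have $h(\xi+e)=h(\xi)+\omega(e)$, where $\omega$ is piecewise linear and positively homogeneous. Also, $h$ is affine between adjacent nodes. The expected change in a move with direction $e$ is therefore a positive multiple of

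$$\Omega(e)=\omega(e)+\omega(-e).$$

The sign claims follow from Lemma 5.2(a) and continuity. Tight moves exist at all nodes other than bends, by Lemma 6.1(b) and (c).

Let $\xi$ be a bend, and assume by symmetry that its wide sector belongs to $B$. Then $\omega$ is subadditive on each convex subsector of the closed wide sector, and superadditive on the closed narrow sector.

By Lemma 5.2(c), no linear function lies strictly below $\omega$ on the unit circle. The separation theorem then shows that the convex hull of $\{(e,\omega(e)):|e|=1\}$ meets $\{0\}\times(-\infty,0]$. So there are finitely many nonzero vectors $e_k$ with

$$\sum_ke_k=0,\qquad\sum_k\omega(e_k)\le0. \tag{6.2}$$

Replace each vector inside the narrow sector by its two components along the sides of that sector. Then repeatedly replace two vectors by their sum, whenever their angular distance within the wide sector is less than $\pi$. Both operations preserve (6.2).

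The wide sector has angle less than $2\pi$, so at most two vectors remain. They are nonzero and sum to zero. We have thus found $e$ such that $\pm e$ lie in the closed wide sector and $\Omega(e)\le0$. By the sign claim, $\Omega(e)=0$.

It remains to find a permitted line with this property. Suppose that $\xi$ is interior to the square. The directions of lines in the closed wide sector form an interval whose ends belong to $\mathcal L$. On this interval, $\Omega$ is nonnegative, and it is linear between consecutive lines of $\mathcal L$. It therefore vanishes on one of these lines.

Suppose instead that $\xi$ lies on a side. That side bisects the narrow sector, so $e$ is not parallel to it. The mirror image $e'$ also satisfies $\Omega(e')=0$. The vector $e-e'$ is normal to the side, and subadditivity gives $\Omega(e-e')\le\Omega(e)+\Omega(e')=0$. The normal line is permitted, so it gives a tight move. ■

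### 6.3 Correspondence Between the Two Games

**Theorem 6.3.** *Suppose that Assumptions 1 and 2 hold, $K_1=K_2=1$, and $H$ is piecewise affine with finitely many pieces.*

*a. For every regular pair $(R,\lambda)$, the limit $\alpha_R(\lambda)=\lim_{\beta\to\infty}\alpha_{R,\beta}(\lambda)$ exists. It equals the value of the price game from every node, and both players have optimal pure stationary strategies in that game.*

*b. Outside a finite set, $\alpha^*(\lambda)$ is a piecewise rational function of $\lambda$ with finitely many pieces. Its coefficients are rational if those of $H$ are.*

*c. The limit (5.7) exists for all but finitely many $\alpha\in(0,1)$, and is a piecewise algebraic function of $\alpha$.*

*Proof.* A jump from $\xi$ to $\xi'$ has mean zero, so (5.4) gives

$$\mathbb Eh(\xi')-h(\xi)=\frac{a(X+Y)-Y}{2R}+\mathbb E\varphi(\xi')-\varphi(\xi).$$

The function $\varphi$ is bounded and invariant under reflection, so its terms telescope. If Max always makes a fixed tight move at each of Max's nodes, Lemma 6.2 gives

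$$\mathbb E\sum_{t<N}Y_t\le a\,\mathbb E\sum_{t<N}(X_t+Y_t)+O(1).$$

If Min does likewise, the reverse inequality holds. There are finitely many moves, so $X_t+Y_t$ is bounded below by a positive constant. The value is therefore $a$. This holds for every limit point $a$ of $\alpha_{R,\beta}(\lambda)$, which proves item (a).

The number of nodes is bounded independently of $(R,\lambda)$. The regular pairs can be partitioned into finitely many semialgebraic sets, on each of which the combinatorial structure of the price game is fixed. On each set, the nodes, probabilities and variances are rational functions of $(R,\lambda)$, and so is the payoff of each pair of pure stationary strategies. The value is a min-max of finitely many such payoffs. After refining the partition, $\alpha_R(\lambda)$ is thus a rational function on each part.

Apart from finitely many points, $(H^-,H^+)$ splits into finitely many intervals, on each of which $(R,\lambda)$ belongs to one fixed part for all large $R$. On such an interval, with finitely many further exceptions, the limit as $R\to\infty$ is zero or the ratio of the leading coefficients in $R$. All these functions have rational coefficients if $H$ does. Moreover, Theorems 4.4(a) and 5.4 give $\alpha^*=0$ below $H^-$ and $\alpha^*=1$ above $H^+$. This proves item (b).

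A piecewise rational function has finitely many maximal intervals of constancy, and the generalized inverse of a monotone one is piecewise algebraic. Item (c) now follows from Theorem 5.4(b). ■

## 7 Example

This section solves a one-state game whose limit value is not linear in the ratio of the allowances.

### 7.1 Setup

A source (Min) chooses an input. A gateway (Max) sees it and responds.

| Input | Response | $r$ | $c$ | $d$ |
|---|---|---|---|---|
| none | none | $0$ | $-1$ | $-1$ |
| ordinary job | forward | $0$ | $1$ | $1$ |
| ordinary job | reject | $-2$ | $-1$ | $0$ |
| priority job | forward | $4$ | $1$ | $-1$ |
| priority job | reject | $-4$ | $-1$ | $-1$ |

Both assumptions hold, with $\delta=1$. We have

$$H(p,q)=\min\big\{p-q,\ \max\{q-p,\,p-2\},\ |p-4|-q\big\},$$

so $H^-=-2/3$ and $H^+=0$.

### 7.2 Limit Value

Here a function with the properties in Lemma 5.3 can be written down directly. For $-2/3<\lambda<0$, set

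$$\theta=\frac{2+3\lambda}{2+\lambda}+\frac{2+3\lambda}{2-\lambda}, \tag{7.1}$$

and define on $Q(\theta,1)$

$$V(x,y)=\min\big\{-\lambda y,\ \ -(2+\lambda)x+(2+2\lambda)y,\ \ (2-\lambda)\theta-4x-\lambda y\big\}.$$

Its two creases run from the bottom corners of the rectangle to a common point on the top side. The three affine pieces have the prices

$$\xi_1=(0,-\lambda),\qquad\xi_2=(2+\lambda,\,2+2\lambda),\qquad\xi_3=(4,-\lambda).$$

The upper prices of $V$ lie on the segments $[\xi_1,\xi_2]$ and $[\xi_2,\xi_3]$, or on the horizontal ray to the right of $\xi_3$. Substitution gives $H\ge\lambda$ on all three. The lower prices lie on the vertical rays above $\xi_1$ and $\xi_3$, or on the vertical segment below $\xi_2$. There $H\le\lambda$.

By Lemmas 4.2 and 4.3, every limit point of $g$ is at least $\lambda$ when $\sigma/\tau$ tends to a number above $\theta$. It is at most $\lambda$ when $\sigma/\tau$ tends to a number below $\theta$. The right side of (7.1) increases strictly and continuously from $0$ to $2$. For each ratio $\theta\in(0,2)$, the limit value is therefore the solution $\lambda\in(-2/3,0)$ of (7.1). In particular,

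$$\lim_{n\to\infty}g(n,n)=4\sqrt2-6\approx-0.343 .$$

Thus a game with integer data and equal allowances can have an irrational limit, strictly between the two Lagrangian bounds.

## 8 Summary, Conclusion and Future Work

Under recurrence and slackness, the rates of two burstiness contracts determine the interval $[H^-,H^+]$, and the ratio of the allowances selects the limit value within it. With one constraint per player, Theorem 5.4 identifies this value for all but countably many ratios. When $H$ is also piecewise affine, Theorem 6.3 obtains it from a finite game and leaves only finitely many exceptional ratios.

Several questions remain open.

1. We have not determined the behavior at the exceptional ratios, or the rate of convergence of $g$.
2. With several constraints per player, Theorem 4.4 gives no formula for intermediate ratios. The construction of Section 5 is specific to the plane.
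3. Without Assumption 1 or 2, the value may depend on the initial state, and the bound of Lemma 4.1 is no longer available.
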